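\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{A Short Proof of the Bounds on Mean Cycle Time\\ in Acyclic Fork-Join Queueing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\maketitle

\begin{abstract}
Krivulin's bounds on the mean cycle time of an acyclic fork-join network of
single-server queues with infinite buffers are proved by one induction and the
strong law of large numbers. The service times at each node are assumed
non-negative, independent and identically distributed with finite mean, and
different nodes may be dependent. The proof compares the network with a
timetable in which every node runs slightly slower than its predecessors. It
also shows that the mean cycle time exists, and recovers the known fact that it
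equals the lower bound.

\medskip
\textit{Key-Words:} acyclic fork-join queueing networks, mean cycle time,
(max,+)-algebra, sample path comparison, law of large numbers.
\end{abstract}

\section{Introduction}

In a fork-join network, a customer splits into parts on leaving a node, and
parts coming from different nodes must be assembled before they are served.
Such networks model parallel computation and assembly in manufacturing
\cite{BMT}. Their departure epochs obey recursions built from maximum and
addition, and so form a linear system in the $(\max,+)$-algebra \cite{BCOQ}.

A basic measure of performance is the mean cycle time $\gamma$, the long-run
time needed for every node to complete one more service. Let $\tau_{ik}$ be the
$k$th service time at node $i$. For an acyclic network with infinite buffers,
whose service times at each node are independent and identically distributed
(i.i.d.) with finite mean and variance, Krivulin \cite[Theorem~10]{K00} proved
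that
\begin{equation}\label{e-bounds}
\max_{i}\mathbb{E}[\tau_{i1}]\le\gamma\le\mathbb{E}\Big[\max_{i}\tau_{i1}\Big];
\end{equation}
see also \cite{K98}. His proof rests on norm estimates for products of
$(\max,+)$ matrices, a monotonicity theorem for the initial buffer contents,
Kingman's subadditive ergodic theorem \cite{Kingman}, and the bound on expected
maxima from \cite{Gumbel,HD}. The variant in \cite{K01} uses further matrix
inequalities and the same probabilistic tools.

It is known that the lower bound is the exact value. For a single queue this
goes back to Loynes \cite{Loynes}. For general stationary ergodic $(\max,+)$
systems, Baccelli and Liu \cite{Baccelli,BL} showed that the growth rate is the
largest of the rates of the strongly connected components, these rates being
defined through Kingman's theorem; see \cite[Theorem~3.3]{Merlet}. Krivulin and
Nevzorov \cite{KN} gave a direct proof for tandem queues with finite variances,
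and exact evaluations for fork-join and other networks appear in \cite{K12}.
The proof in \cite{KN} solves the recursion as a maximum of partial sums, gets
existence from Kingman's theorem, and then applies maximal inequalities. One can
also work on sample paths, one queue at a time. The usual form of that argument
still solves the recursion and estimates the resulting maximum uniformly over
the starting point of a busy period.

In this paper the recursion is never solved, and no maximum of partial sums has
to be estimated. We write down a timetable in which each node is slightly slower
than its predecessors, and check by induction that the network keeps up with it.
Existence of $\gamma$, its value and both bounds follow together, and the
variance assumption is not needed. The only result quoted in the proof is the
strong law of large numbers, which is itself the case of a one-node network.

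The principle that the earliest schedule is no later than any feasible one is
standard in scheduling and in $(\max,+)$ theory (see, e.g., \cite{BCOQ}), and so
is the device of enlarging service times to dominate a system. Our contribution
is only the choice of timetable and the resulting proof, which we have not seen
in print.

Section~\ref{S-model} describes the model. Section~\ref{S-bound} contains the
comparison with a timetable, and Section~\ref{S-mean} deduces the main theorem.
Section~\ref{S-disc} gives two further uses of the comparison and some examples.

\section{The Network Model}\label{S-model}

We use the model of \cite{K00}. The nodes $1,\ldots,n$ are first-come,
first-served single-server queues with infinite buffers, joined by the arcs of
an acyclic directed graph. Write $\mathbf{P}(i)$ for the set of immediate
predecessors of node $i$. Let the \emph{depth} $d_{i}$ be the number of arcs in a
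longest path ending at $i$. Since the graph is acyclic, the depths are finite and
\begin{equation}\label{e-depth}
d_{j}+1\le d_{i}\qquad\text{for all } j\in\mathbf{P}(i).
\end{equation}

Node $i$ starts with $r_{i}\in\{0,1,\ldots,\infty\}$ waiting customers, where
$r_{i}=\infty$ if $\mathbf{P}(i)$ is empty. Its service times are
$\tau_{ik}\ge0$, and its departure epochs $x_{i}(k)$ satisfy
\begin{equation}\label{e-rec}
x_{i}(k)=\tau_{ik}+\max\Big\{x_{i}(k-1),\ \max_{j\in\mathbf{P}(i)}x_{j}(k-r_{i})\Big\},
\qquad k\ge1.
\end{equation}
Here $x_{i}(0)=0$, $x_{i}(k)=-\infty$ for $-\infty\le k<0$, and an empty maximum
is $-\infty$. In particular, $x_{i}(k)$ is nondecreasing in $k$.

Let $\bm{x}(k)$ be the vector with entries $x_{i}(k)$, and let $\mathcal{T}_{k}$
be the matrix with diagonal $\tau_{1k},\ldots,\tau_{nk}$ and $-\infty$ elsewhere.
With $\|\cdot\|$ denoting the largest entry, the mean cycle time is
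\begin{equation}\label{e-gamma}
\gamma=\lim_{k\to\infty}\frac{1}{k}\|\bm{x}(k)\|,
\end{equation}
and the two bounds in \eqref{e-bounds} are $\|\mathbb{E}[\mathcal{T}_{1}]\|$ and
$\mathbb{E}\|\mathcal{T}_{1}\|$.

The theorem in \cite{K00} is stated for a matrix equation derived there from
\eqref{e-rec}. For completeness, we check that its solution does satisfy
\eqref{e-rec}. Take matrix operations with $\oplus=\max$ and $\otimes=+$. Let
$G_{m}$ have $(j,i)$ entry $0$ if $j\in\mathbf{P}(i)$ and $r_{i}=m$, and
$-\infty$ otherwise. Equations (9)--(11) of \cite{K00} say that
$\bm{x}(k)=(I\oplus U)^{p}\otimes\bm{v}$, where
\[
U=\mathcal{T}_{k}\otimes G_{0}^{T},\qquad
\bm{v}=\mathcal{T}_{k}\otimes\Big(\bm{x}(k-1)\oplus
\bigoplus_{m\ge1}G_{m}^{T}\otimes\bm{x}(k-m)\Big),
\]
and $p$ is the length of a longest path in the graph of $G_{0}$. All entries of
$U^{p+1}$ are $-\infty$, so $(I\oplus U)^{p}=I\oplus U\otimes(I\oplus U)^{p}$.
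Hence $\bm{x}(k)=U\otimes\bm{x}(k)\oplus\bm{v}$, and row $i$ of this equation is
\eqref{e-rec}. The matrix form is not used again.

\section{A Bound on the Departure Epochs}\label{S-bound}

Consider a timetable that reserves the interval from $y_{i}(k-1)+d_{i}C$ to
$y_{i}(k)+d_{i}C$ for the $k$th service at node $i$. The first condition below
makes this interval long enough. The second ensures that the predecessors are
due to finish before it begins.

\begin{lemma}\label{L-table}
Let $C\ge0$ and let $y_{i}(k)$ be real numbers with $y_{i}(0)=0$. Suppose that
for all $i$ and $k=1,\ldots,K$,
\begin{align}
y_{i}(k)&\ge y_{i}(k-1)+\tau_{ik},\label{e-a}\\
y_{j}(k)&\le y_{i}(k-1)+C\qquad\text{for all } j\in\mathbf{P}(i).\label{e-b}
\end{align}
Then $x_{i}(k)\le y_{i}(k)+d_{i}C$ for all $i$ and $k=0,\ldots,K$.
\end{lemma}

\begin{proof}
We use induction on $k+d_{i}$. The case $k=0$ is clear. For $k\ge1$, the
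induction hypothesis gives $x_{i}(k-1)\le y_{i}(k-1)+d_{i}C$. Together with
\eqref{e-b} and \eqref{e-depth}, it also gives, for each $j\in\mathbf{P}(i)$,
\[
x_{j}(k-r_{i})\le x_{j}(k)\le y_{j}(k)+d_{j}C\le y_{i}(k-1)+d_{i}C.
\]
Thus the maximum in \eqref{e-rec} is at most $y_{i}(k-1)+d_{i}C$. Add
$\tau_{ik}$ and apply \eqref{e-a}.
\end{proof}

\section{Existence of the Mean Cycle Time and Its Bounds}\label{S-mean}

Now let the service times be random, and put
\[
S_{i}(k)=\tau_{i1}+\cdots+\tau_{ik},\qquad
\mu_{i}=\mathbb{E}[\tau_{i1}],\qquad
\mu=\max_{i}\mu_{i}=\|\mathbb{E}[\mathcal{T}_{1}]\|,
\]
with $S_{i}(0)=0$. The strong law of large numbers \cite{Durrett} states that if
$\tau_{i1},\tau_{i2},\ldots$ are i.i.d.\ with finite mean, then
$S_{i}(k)/k\to\mu_{i}$ with probability~1.

\begin{theorem}\label{T-main}
In the acyclic network \eqref{e-rec}, with any initial numbers $r_{i}$, suppose
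that for each $i$ the service times $\tau_{i1},\tau_{i2},\ldots$ are non-negative
and i.i.d.\ with finite mean. Then, with probability~1, the limit
\eqref{e-gamma} exists and
\[
\|\mathbb{E}[\mathcal{T}_{1}]\|=\gamma\le\mathbb{E}\|\mathcal{T}_{1}\|.
\]
In particular, the bounds \eqref{e-bounds} hold.
\end{theorem}

\begin{proof}
Fix an outcome for which $S_{i}(k)/k\to\mu_{i}$ for all $i$. By \eqref{e-rec} we
have $x_{i}(k)\ge S_{i}(k)$, so $\liminf_{k}\|\bm{x}(k)\|/k\ge\mu$.

For the opposite inequality, take $\delta>0$ and set
\begin{equation}\label{e-y}
y_{i}(k)=S_{i}(k)+(\mu-\mu_{i}+d_{i}\delta)k.
\end{equation}
Condition \eqref{e-a} holds because the coefficient of $k$ is non-negative.
Since $y_{i}(k)/k\to\mu+d_{i}\delta$, for each $j\in\mathbf{P}(i)$ we have
\[
\frac{y_{j}(k)-y_{i}(k-1)}{k}\to(d_{j}-d_{i})\delta<0.
\]
The numerator is therefore positive for only finitely many $k$. As there are
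finitely many arcs, a single $C\ge0$ satisfies \eqref{e-b} for all $k$.
Lemma~\ref{L-table} now gives $\limsup_{k}x_{i}(k)/k\le\mu+d_{i}\delta$ for every
$i$. Letting $\delta\to0$, we conclude that $\gamma$ exists and equals $\mu$.

Finally, $\tau_{i1}\le\|\mathcal{T}_{1}\|$ for every $i$, so
$\mu\le\mathbb{E}\|\mathcal{T}_{1}\|$.
\end{proof}

\section{Discussion and Examples}\label{S-disc}

The proof is complete, and nothing in this section is needed for it. It used the
service times only through the limits of $S_{i}(k)/k$. Hence it requires no
assumption on the joint law of different nodes, and it applies unchanged when
each node has a stationary ergodic sequence of service times with finite mean.

Other timetables give the two by-products of the proof in \cite{K00}: a bound for
a finite number of cycles, and convergence of expectations. Let
$q=\max_{i}d_{i}$ be the length of a longest path in the network. In
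Lemma~\ref{L-table}, take $y_{i}(k)=\|\mathcal{T}_{1}\|+\cdots+\|\mathcal{T}_{k}\|$
for all $i$, and $C=\max_{k\le K}\|\mathcal{T}_{k}\|$. Both conditions are
immediate, and we obtain
\[
\|\bm{x}(K)\|\le\sum_{k=1}^{K}\|\mathcal{T}_{k}\|+q\max_{1\le k\le K}\|\mathcal{T}_{k}\|.
\]
This is the upper estimate derived by matrix calculations in Sections~3, 5 and~6
of \cite{K00}.

Under the finite variance assumption of \cite{K00}, the timetable \eqref{e-y}
with $\delta=0$ shows that the expectations converge, with an explicit rate. For
tandem queues, a rate of the same order was found in \cite{KN}, also by a maximal
inequality.

\begin{proposition}\label{P-rate}
Under the conditions of Theorem~\ref{T-main}, suppose that
$\sigma^{2}=\sum_{i}\operatorname{Var}[\tau_{i1}]$ is finite. Then for all
$K\ge1$,
\[
0\le\frac{1}{K}\mathbb{E}\|\bm{x}(K)\|-\gamma
\le\frac{q\gamma}{K}+\frac{2(2q+1)\sigma}{\sqrt{K}}.
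\]
\end{proposition}

\begin{proof}
The left inequality follows from $x_{i}(K)\ge S_{i}(K)$ and $\gamma=\mu$. For the
right one, let $\Delta$ be the maximum of $|S_{i}(k)-k\mu_{i}|$ over all $i$ and
$0\le k\le K$. With $\delta=0$ in \eqref{e-y}, we have
$|y_{i}(k)-k\mu|\le\Delta$ for $0\le k\le K$. So Lemma~\ref{L-table} applies with
$C=\mu+2\Delta$, and
\[
\|\bm{x}(K)\|\le K\mu+\Delta+q(\mu+2\Delta).
\]
Doob's inequality \cite{Durrett} states that
$\mathbb{E}[\max_{k\le K}Z_{k}^{2}]\le4\mathbb{E}[Z_{K}^{2}]$ for a
square-integrable martingale $Z_{k}$. Applying it to each $S_{i}(k)-k\mu_{i}$ and
summing over $i$ gives $\mathbb{E}[\Delta^{2}]\le4K\sigma^{2}$. Hence
$\mathbb{E}[\Delta]\le2\sigma\sqrt{K}$, and the result follows.
\end{proof}

As an example, take the five-node network of \cite{K00} with independent
exponential service times of mean~$1$. The bounds \eqref{e-bounds} are $1$ and
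$137/60\approx2.283$, and the simulation reported there gives $1.005718$ after
$100000$ cycles. By Theorem~\ref{T-main}, the exact value is~$1$.

Acyclicity, the standing assumption of \cite{K00}, entered our proof only through
\eqref{e-depth}, and it cannot be dropped. Consider two nodes that feed each
other, with $r_{1}=1$, $r_{2}=0$ and all service times equal to~$1$. Then
\eqref{e-rec} gives $x_{1}(k)=2k-1$ and $x_{2}(k)=2k$ for $k\ge1$. Thus
$\gamma=2$, although both bounds in \eqref{e-bounds} equal~$1$.

\begin{thebibliography}{99}

\bibitem{Baccelli}
F.~Baccelli, ``Ergodic theory of stochastic Petri networks,''
\emph{Ann. Probab.} \textbf{20} (1992) 375--396.

\bibitem{BCOQ}
F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat,
\emph{Synchronization and Linearity: An Algebra for Discrete Event Systems}.
Wiley, Chichester, 1992.

\bibitem{BL}
F.~Baccelli and Z.~Liu, ``On a class of stochastic recursive sequences arising
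in queueing theory,'' \emph{Ann. Probab.} \textbf{20} (1992) 350--374.

\bibitem{BMT}
F.~Baccelli, W.~A. Massey, and D.~Towsley, ``Acyclic fork-join queuing
networks,'' \emph{J. ACM} \textbf{36} (1989) 615--642.

\bibitem{Durrett}
R.~Durrett, \emph{Probability: Theory and Examples}, 5th ed.
Cambridge University Press, 2019.

\bibitem{Gumbel}
E.~J. Gumbel, ``The maxima of the mean largest value and of the range,''
\emph{Ann. Math. Stat.} \textbf{25} (1954) 76--84.

\bibitem{HD}
H.~O. Hartley and H.~A. David, ``Universal bounds for mean range and extreme
observation,'' \emph{Ann. Math. Stat.} \textbf{25} (1954) 85--99.

\bibitem{Kingman}
J.~F.~C. Kingman, ``Subadditive ergodic theory,''
\emph{Ann. Probab.} \textbf{1} (1973) 883--899.

\bibitem{K98}
N.~K. Krivulin, ``Bounds on mean cycle time in acyclic fork-join queueing
networks,'' in \emph{Proc. Intern. Workshop on Discrete Event Systems WODES'98},
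pp.~469--474. IEE, London, 1998. arXiv:1212.1521.

\bibitem{K00}
N.~K. Krivulin, ``Algebraic modelling and performance evaluation of acyclic
fork-join queueing networks,'' in \emph{Advances in Stochastic Simulation
Methods}, pp.~63--81. Birkh\"{a}user, Boston, 2000. arXiv:1212.4648.
Numbered items are cited from the arXiv version.

\bibitem{K01}
N.~K. Krivulin, ``Products of random matrices and queueing system performance
evaluation,'' in \emph{Proc. 4th St.~Petersburg Workshop on Simulation},
pp.~304--309. St.~Petersburg, 2001. arXiv:1212.5291.

\bibitem{K12}
N.~K. Krivulin, ``Evaluation of Lyapunov exponent in generalized linear
dynamical models of queueing networks.'' arXiv:1212.6069.

\bibitem{KN}
N.~K. Krivulin and V.~B. Nevzorov, ``On evaluation of the mean service cycle
time in tandem queueing systems,'' in \emph{Applied Statistical Science V},
pp.~145--155. Nova Science, Huntington, NY, 2001. arXiv:1212.5309.

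\bibitem{Loynes}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and
service times,'' \emph{Math. Proc. Cambridge Philos. Soc.} \textbf{58} (1962)
497--520.

\bibitem{Merlet}
G.~Merlet, ``Cycle time of stochastic max-plus linear systems,''
\emph{Electron. J. Probab.} \textbf{13} (2008) 322--340. arXiv:0712.2559.

\end{thebibliography}

\end{document}
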